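# Finite-time stabilization of quantum systems by lossy, delayed measurement feedback: a criterion for semisimple couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when measurement feedback can bring a continuously monitored $n$-level system from an unknown state exactly to a stationary pure state in an almost surely finite time. We assume that every output channel has some loss, that feedback acts through bounded Hamiltonian controls with a positive delay, that the controlled dynamics have no common invariant subspace, and that the coupling operators generate a semisimple algebra, as Hermitian ones do. The controller may use a quantum memory and any measurement of the collected light. Stabilization is possible if and only if, under some open-loop control, a pattern of clicks of a displaced photon counter certifies the target. In that case a controller without a filter has a settling time with an exponential tail. Otherwise no controller reaches the target with positive probability from a full-rank state. For one measured observable, and controls that mix all levels whenever they are nonzero, the criterion says that the observable commutes with the internal Hamiltonian and has the target as a nondegenerate eigenvector. Applications include all eigenstates of a monitored spin and a Bell state.

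## 1 Introduction

Many quantum protocols begin by resetting a system to a known pure state. A finite-time controller completes the reset with zero error and then holds the state. To serve as a reset, it must work without knowledge of the initial state and with detectors that miss photons.

For closed systems, Kuang, Guan and Dong [1] formulated finite-time stability and proposed a fractional-power control law for two-level systems. Ladder systems were considered in [2]. The law of [1] is computed from a known initial state and applied in open loop, and its authors left open the extension to high-dimensional systems and to stochastic systems with measurement feedback. Exact reset is possible with discrete-time maps [3,4], but a Lindblad equation cannot reach an attractive equilibrium in finite time [4].

For continuously monitored systems, the established results are asymptotic. Global stabilization under homodyne detection was proved in [5] and exponential stabilization in [6,7]; see [8] for a review. Homodyne detection never lowers the rank of the conditional state [6, Lemma 4.3], so it cannot give an exact reset. The finite-time result of [9] for a monitored spin-1/2 system concerns practical convergence in mean square. Recent work studies the limits that loss imposes on purification [10] and the convergence of monitoring to a projective measurement [11].

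Photon counting behaves differently. If a local oscillator cancels the light emitted in one state, a single click rules that state out, whatever the efficiency. This is Kennedy's nulling principle [12], which van Enk applied sequentially to discriminate finitely many coherent states [13]. Related effects occur in nondemolition filters with jumps [14] and in adaptive monitoring of a two-level emitter [15]. Our controller uses this principle. The main difficulty lies in the converse. A driven system emits a continuum of possible signals, and a controller may store the light and measure it collectively. We show that, in the presence of loss, this does not enlarge the set of states that can be prepared exactly.

The paper makes three contributions, under assumptions (A1)–(A4) below: a stationary target, no common invariant subspace, a semisimple coupling algebra, and loss in every channel. First, we give a necessary and sufficient condition for finite-time stabilization over all measurement feedback controllers with a positive delay. Second, when the condition holds, we construct a stabilizing controller that needs only linear optics and an on–off detector. Third, we reduce the condition to linear algebra when the coupling algebra is multiplicity-free or the controls are mixing. For one observable and mixing controls, the nondemolition condition $[H_0,L]=0$, usually adopted as a hypothesis, turns out to be necessary.

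Section 2 describes the model and states the criterion. Section 3 constructs the controller. Section 4 proves necessity and the algebraic forms of the criterion. Section 5 gives examples, and Section 6 concludes.

**Notation.** $M_n$ is the algebra of complex $n\times n$ matrices. All algebras contain the identity $I$. Products of spaces of matrices, and their actions on subspaces, denote linear spans. We write $\operatorname{ran}$ for range, $\operatorname{supp}$ for the closed range of a state, and $\operatorname{aff}$ for complex affine hull. We set $a\cdot L=\sum_j a_jL_j$ and $\sqrt\eta\,b=(\sqrt{\eta_j}\,b_j)_j$.

## 2 Finite-time stabilizability of monitored quantum systems

### 2.1 Basic concepts

Let $n\ge2$. The unconditional dynamics are
$$
\dot\rho=K(u)\rho+\rho K(u)^\dagger+\sum_{j=1}^mL_j\rho L_j^\dagger,\qquad
K(u)=-i\Big(H_0+\sum_{k=1}^ru_kH_k\Big)-\frac12\sum_{j=1}^mL_j^\dagger L_j. \tag{1}
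$$
The control takes values in a compact set $\mathcal U\subset\mathbb R^r$ containing $0$. A *waveform* is a measurable function from an interval to $\mathcal U$, and $\Phi_{t,s}$ is the corresponding propagator of (1).

Each $L_j$ couples the system to a bosonic field in the vacuum, and a fraction $\eta_j$ of the output is collected [16,17]. The value $\eta_j=0$ describes unmonitored noise. A waveform $u$ thus defines a channel $\Lambda_u$ from the system to the system and the collected field. Its explicit form is recalled in Section 4.1.

The target is $\rho_f=|\psi_f\rangle\langle\psi_f|$. We use the following assumptions.

- **(A1)** $\psi_f$ is a common eigenvector of $K(0),L_1,\dots,L_m$, so that $\rho_f$ is stationary for $u=0$.
- **(A2)** Only $\{0\}$ and $\mathbb C^n$ are invariant under all $L_j$ and all $K(u)$, $u\in\mathcal U$.
- **(A3)** The algebra $\mathcal A$ generated by $L_1,\dots,L_m$ is semisimple.
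- **(A4)** $0\le\eta_j<1$ for every $j$.

Assumption (A3) holds for normal $L_j$, commuting or not, and for a single diagonalizable $L$. It excludes pure spontaneous emission. For normal $L_j$, (A2) is necessary for any global stabilization, because the orthogonal complement of an invariant subspace is then invariant.

**Definition 1.** A *controller* of period $h>0$ has a quantum memory with a separable Hilbert space, initially uncorrelated with the system. At each time $kh$, $k\ge0$, it applies an arbitrary quantum instrument to the memory. It then applies a waveform for one period and adds the collected field to the memory. Instruments and waveforms depend measurably on the outcomes already obtained. We write $\rho_k$ for the state of the system at time $kh$ conditioned on the outcomes.

We represent an instrument on a memory $\mathcal M$ by an isometry $\Xi:\mathcal M\to L^2(\Omega,\mu;\mathcal M')$, where $\Omega$ is the outcome space, $\mu$ is $\sigma$-finite, and the separable space $\mathcal M'$ retains all ancillas [18]. Definition 1 includes continuous-time adaptive detection with any feedback law whose delay is at least $h$. The controller acts on the system only through $u$.

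**Definition 2.** The target is *finite-time stabilizable* if there are a controller and a stopping time $\tau$ of its outcomes such that, for every initial state, almost surely $\tau<\infty$ and, from time $\tau$ on, $u=0$ and the conditional state is $\rho_f$. We call $\tau$ the *settling time*.

Remark 14 shows that $\tau$ cannot be bounded by a constant.

### 2.2 Criterion for finite-time stabilizability

Let $\mathcal X$ be the span of $I$ and the operators $L_j$ with $\eta_j>0$. An interferometer and a local oscillator can turn collected amplitudes $z\in\mathbb C^m$ into the amplitude $\chi(z)=c_0+\sum_jc_jz_j$ at a photon counter, provided $\sum_{j\ge1}|c_j|^2\le1$. We associate with $\chi$ the operator $X=c_0I+\sum_jc_j\sqrt{\eta_j}L_j$. Every element of $\mathcal X$ arises in this way up to a nonzero factor, which will play no role.

**Definition 3.** A *test* $\theta$ on $[0,T]$ consists of a waveform and $k\ge0$ disjoint open intervals $W_1<\dots<W_k$, called *windows*. Each window carries an affine function $\chi_i$ with operator $X_i\in\mathcal X$. The test is *passed* if the counter clicks in every window. With $\mathcal J_X(\rho)=X\rho X^\dagger$, put
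$$
\Gamma_\theta=\int_{W_1\times\dots\times W_k}\Phi_{T,t_k}\mathcal J_{X_k}\Phi_{t_k,t_{k-1}}\cdots\mathcal J_{X_1}\Phi_{t_1,0}\,dt_1\cdots dt_k. \tag{2}
$$

By the standard photon correlation formula [17], $\Gamma_\theta(\rho)$ is the mean of the final conditional state multiplied by the product of the counts in the windows. This product is positive exactly when the test is passed. Hence, if $E_\theta$ is the effect on the collected field that describes passing,
$$
\operatorname{ran}\operatorname{tr}_{\rm field}\big[(I\otimes E_\theta)\Lambda_u(\rho)\big]=\operatorname{ran}\Gamma_\theta(\rho). \tag{3}
$$

**Example 4.** Take $H_0=\sigma_z$, $H_1=\sigma_y$ and $\psi_f=|1\rangle$, as in [1], and monitor $L=\sigma_z$ with $\eta>0$. The test with $u=0$ and one window carrying $L-I$ has $\operatorname{ran}\Gamma_\theta(I)=\mathbb C|1\rangle$. One click certifies the target.

**Theorem 5.** *Under (A1)–(A4), the following are equivalent.*

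*(a) For some controller, some positive definite initial state and some $k$, $\mathbb P(\rho_k=\rho_f)>0$.*

*(b) Some test $\theta$ satisfies $\operatorname{ran}\Gamma_\theta(I)=\mathbb C\psi_f$.*

*(c) The target is finite-time stabilizable.*

*If they hold, then for every $h>0$ a photon counting controller achieves $\mathbb P(\tau>t)\le Ce^{-ct}$, with $C,c>0$ independent of the initial state.*

Condition (b) involves only $n\times n$ matrices and an open-loop control. It depends neither on the delay nor on the sizes of the nonzero efficiencies.

To make it explicit, use (A3) to write
$$
\mathbb C^n=\bigoplus_\alpha\mathbb C^{k_\alpha}\otimes\mathbb C^{d_\alpha},\qquad \mathcal A=\bigoplus_\alpha M_{k_\alpha}\otimes I.
$$
The sum need not be orthogonal. Let $\Pi_\alpha\in\mathcal A$ be the projections onto its blocks, and put
$$
K^\times(u)=\sum_{\alpha\ne\beta}\Pi_\alpha K(u)\Pi_\beta.
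$$
Let $\mathcal A_u$ be the algebra generated by $\mathcal A$ and $K(u)$, and let $\mathcal A_u^\times$ be the one generated by $\mathcal A$ and $K^\times(u)$. We call the controls *mixing* if $\mathcal A_u^\times=M_n$ for all $u\in\mathcal U\setminus\{0\}$.

For one $L$ with distinct eigenvalues, mixing means that, for $u\ne0$, the nonzero entries of $K(u)$ in the eigenbasis of $L$ form a strongly connected graph. With one control field, this holds for almost every $H_1$.

**Theorem 6.** *Assume (A1)–(A4).*

*(i) Suppose that all $d_\alpha=1$. The target is finite-time stabilizable if and only if $\mathbb C\psi_f$ is obtained from $\mathbb C^n$ by at most $2^n$ moves $S\mapsto\mathcal A_uX\mathcal A_uS$, with $u\in\mathcal U$ and $X\in\mathcal X$.*

*(ii) Suppose that the controls are mixing. The target is finite-time stabilizable if and only if there are $X_1,\dots,X_k\in\mathcal X$ with*
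$$
X_k\mathcal A_0X_{k-1}\cdots\mathcal A_0X_1\mathbb C^n=\mathbb C\psi_f. \tag{4}
$$

**Corollary 7.** *Assume (A1)–(A4) and mixing controls.*

*(i) Let all $L_j$ be normal, and decompose $\psi_f^\perp$ into minimal $\mathcal A_0$-invariant subspaces $V_i$. The target is finite-time stabilizable if and only if, for each $i$, some $X\in\mathcal X$ vanishes on $V_i$ but not on $\psi_f$.*

*(ii) For one channel with $\eta>0$ and normal $L$, the target is finite-time stabilizable if and only if $[H_0,L]=0$ and $\psi_f$ is a nondegenerate eigenvector of $L$.*

*(iii) For one channel with $\eta>0$ and an operator $L$ with $n$ distinct eigenvalues, the target is finite-time stabilizable if and only if $K(0)$ and $L$ generate a solvable Lie algebra.*

## 3 Finite-time controller design

The controller alternates a preparatory pulse with a test until the test is passed. The following result proves (b)⇒(c) and the tail bound in Theorem 5.

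**Theorem 8.** *Assume (A1), (A2) and condition (b). For every $h>0$ there are $T>0$, $\beta\in(0,1)$ and a photon counting controller whose settling time satisfies*
$$
\mathbb P(\tau>kT)\le(1-\beta)^k,\qquad \mathbb E\tau\le T/\beta
$$
*for every initial state.*

**Proof.** Write the probability of passing $\theta$ from the state $\rho$ as $\operatorname{tr}(Q\rho)$. By (3), $Q\ge0$ is nonzero. For a waveform $v$ of any duration, including zero, let $\Phi_v$ be its propagator. Set
$$
\mathcal N=\bigcap_v\ker\Phi_v^*(Q).
$$

Let $w\in\mathcal N$, and evolve $|w\rangle\langle w|$ for a time $t$ with a constant control $u$. Since waveforms can be concatenated, the range of the resulting state lies in $\mathcal N$. By the Dyson expansion of (1), this range contains $e^{tK(u)}w$ and $L_je^{tK(u)}w$. Letting $t\to0$ gives $K(u)w,\,L_jw\in\mathcal N$. As $\mathcal N\subset\ker Q\ne\mathbb C^n$, (A2) gives $\mathcal N=\{0\}$. Hence there are waveforms $v_1,\dots,v_n$ and $\beta\in(0,1)$ with
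$$
\frac1n\sum_{i=1}^n\Phi_{v_i}^*(Q)\ge\beta I.
$$

In each round, choose $i$ uniformly at random, apply $v_i$, and run $\theta$. Then set $u=0$ until the round has lasted a fixed time $T$, chosen as a multiple of $h$. If the test was passed, keep $u=0$ forever and let $\tau$ be the end of this round. Otherwise begin another round.

Each round succeeds with conditional probability at least $\beta$. Since $\operatorname{ran}\Gamma_\theta(\rho)\subset\mathbb C\psi_f$ for every $\rho$, (3) shows that a passed test leaves the state $\rho_f$. By (A1), the state remains there. ∎

**Remark 9.** The controller does not estimate the state. Errors in the preparatory pulses affect $\beta$ but not the accuracy of the final state. Exactness does require an exact test and a counter without dark counts.

## 4 Analysis of finite-time stabilizability under arbitrary measurements

Necessity follows from a description of all conditional states that a controller can produce. For an initial state $\rho_0$, let $\mathcal S$ be the family of all sums of subspaces $\operatorname{ran}\Gamma_\theta(\rho_0)$. It includes $\{0\}$ and, through the test of duration zero, $\operatorname{ran}\rho_0$.

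**Theorem 10.** *Assume (A3) and (A4). Let $\mathfrak B$ be a Borel set of states whose ranges do not belong to $\mathcal S$. Then $\mathbb P(\rho_k\in\mathfrak B)=0$ for every controller and every $k$.*

We first express the lossy channel through classical paths. We then compare arbitrary measurements with tests during one period, and finally close the loop.

### 4.1 Path representation of the lossy channel

Let $\mathfrak F(\Delta)$ be the symmetric Fock space over $L^2(\Delta;\mathbb C^m)$, with exponential vectors $e(g)$. We regard $G\in M_n\otimes\mathfrak F(\Delta)$ as an operator from $\mathbb C^n$ to $\mathbb C^n\otimes\mathfrak F(\Delta)$. Its *symbol* $G(b)\in M_n$ is its partial inner product with $e(\bar b)$. The standard facts we need are listed in the Appendix.

Fix a waveform, and let $Y_{t,s}(a)$ solve
$$
\partial_tY_{t,s}(a)=\big(K(u(t))+a(t)\cdot L\big)Y_{t,s}(a),\qquad Y_{s,s}(a)=I.
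$$
The isometry that describes emission into the vacuum has symbol $Y_{t,s}(b)$ [16]. Loss replaces $b$ by $\sqrt\eta\,b+\sqrt{1-\eta}\,c$, where $c$ is the variable of the lost field. Tracing out that field gives $\Lambda_u$.

For bounded $a$, let $F^a_{t,s}$ have symbol $Y_{t,s}(a+\sqrt\eta\,b)$. Let $\mathcal E_{t,s}$ be the closed span of these elements. By (A4), they are exactly the partial inner products of the isometry with bounded exponential vectors of the lost field. Consequently, for a state $\sigma$ of the system and a memory, and a waveform on $[0,h]$,
$$
\operatorname{supp}(\Lambda_u\otimes\mathrm{id})(\sigma)=\overline{\operatorname{span}}\{(G\otimes I)w:\ G\in\mathcal E_{h,0},\ w\in\operatorname{supp}\sigma\}. \tag{5}
$$
Also $\mathcal E_{t,s}\mathcal E_{s,r}\subset\mathcal E_{t,r}$. The Dyson series shows that the $k$-photon component of $F^a_{t,s}$ has norm at most
$$
\exp\Big(\int_s^t\|K+a\cdot L\|\Big)\frac{(C(t-s))^{k/2}}{\sqrt{k!}}, \tag{6}
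$$
where $C$ depends only on the $L_j$.

Choose a basis of each $M_{k_\alpha}$ consisting of rank-one idempotents $p_x$. The labels $x$ of all these bases form a finite set $\Sigma$ of *letters*. Put $P_x=p_x\otimes I\in\mathcal A$. Then $P_xL_jP_x=\ell_j(x)P_x$ for some scalars $\ell_j(x)$, and we call $g(x)=\sqrt\eta\,\ell(x)$ the *signal* of $x$.

There are finitely many letters $x_\nu$ and matrices $A_\nu,B_\nu\in\mathcal A$ such that
$$
\sum_\nu A_\nu P_{x_\nu}ZP_{x_\nu}B_\nu=\sum_\alpha\Pi_\alpha Z\Pi_\alpha\qquad(Z\in M_n). \tag{7}
$$
Indeed, in one block write $p_x=v_xw_x^{\mathsf T}$. Let $p_x^*$ be the dual basis for the trace pairing, and let $\varepsilon_i$ be the standard basis vectors. Take $\nu=(x,i)$, $A_\nu=p_x^*\varepsilon_iw_x^{\mathsf T}\otimes I$ and $B_\nu=v_x\varepsilon_i^{\mathsf T}\otimes I$. For $Z=Z'\otimes Z''$, the sum is $\sum_x\operatorname{tr}(p_xZ')p_x^*\otimes Z''=Z$.

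Let $U_x(t,s)$ solve $\partial_tU_x=P_xK(u(t))P_xU_x$ with $U_x(s,s)=P_x$, for times in either order. Call $t$ *regular* if it is a Lebesgue point of $u$. Put $\mathcal Z(t)=\mathcal A^\times_{u(t)}$ at regular times and $\mathcal Z(t)=\mathcal A$ otherwise.

A *path* $q$ on $[s,t]$ consists of times $s=t_0<\dots<t_k=t$, letters $x_1,\dots,x_k$ and matrices $Z_i\in\mathcal Z(t_i)$. We write $q(r)=x_i$ on $(t_{i-1},t_i)$ and ignore its values at the times $t_i$. Define
$$
R(q)=Z_kU_{x_k}(t_k,t_{k-1})Z_{k-1}\cdots Z_1U_{x_1}(t_1,t_0)Z_0,\qquad e_q=e(g\circ q).
$$

**Lemma 11.** *For $s<t$, we have $\mathcal Z(t)\mathcal E_{t,s}\mathcal Z(s)=\mathcal E_{t,s}$. Moreover, $\mathcal E_{t,s}$ is the closed span of the tensors $R(q)\otimes e_q$.*

**Proof.** **Step 1: multiplication at the endpoints.** Suppose that $G_\delta\in\mathcal E_{s+\delta,s}$ converges in norm to a matrix $Z$ as $\delta\to0$. By (6), $F^a_{t,s+\delta}G_\delta\to F^a_{t,s}Z$. Thus $\mathcal E_{t,s}Z\subset\mathcal E_{t,s}$.

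Take first $G_\delta=F^{a}_{s+\delta,s}$, where $a$ equals $z/\delta$ in channel $j$ and zero in the others. Its vacuum part tends to $e^{zL_j}$, and the rest is $O(\sqrt\delta)$ by (6). Hence $\mathcal E_{t,s}$ is invariant under right multiplication by $\mathcal A$. The same argument at $t$ gives invariance on the left.

We may therefore take next
$$
G_\delta=\frac1\delta\sum_{\alpha\ne\beta}\Pi_\alpha F^0_{s+\delta,s}\Pi_\beta.
$$
Let $F^\circ$ be defined like $F^0$, with $K$ replaced by zero. It commutes with all $\Pi_\alpha$, and Duhamel's formula gives
$$
F^0_{s+\delta,s}=F^\circ_{s+\delta,s}+\int_s^{s+\delta}F^\circ_{s+\delta,r}K(u(r))F^0_{r,s}\,dr.
$$
Thus $G_\delta=\delta^{-1}\int_s^{s+\delta}K^\times(u(r))\,dr+O(\sqrt\delta)$. This tends to $K^\times(u(s))$ if $s$ is regular. The left side is treated in the same way, which proves the first assertion.

**Step 2: path tensors belong to $\mathcal E_{t,s}$.** Apply Lemma 15 of the Appendix to $G_{[r,r']}=P_xF^0_{r',r}P_x$. The products belong to $\mathcal E_{t,s}$ and converge weakly to $U_x(t,s)\otimes e(g(x)1_{[s,t]})$. A closed subspace is weakly closed, so it contains this limit. Step 1 and concatenation now give every path tensor.

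**Step 3: path tensors span $\mathcal E_{t,s}$.** Fix a bounded $a$ and set
$$
D_{r',r}=\sum_\nu e^{\int_r^{r'}a\cdot\ell(x_\nu)}A_\nu U_{x_\nu}(r',r)B_\nu\otimes e\big(g(x_\nu)1_{[r,r']}\big),
$$
$$
G_{[r,r']}=D_{r',r}+\int_r^{r'}D_{r',v}K^\times(u(v))D_{v,r}\,dv.
$$
Almost every $v$ is regular. These elements and their ordered products therefore lie in the closed span of path tensors. Apply (7) with $Z=I$, $Z=K(u(v))$ and $Z=L_j$. It shows that $G_{[r,r']}$ satisfies the hypothesis of Lemma 15 with $P=I$ and $B=K+a\cdot L$. The products thus converge weakly to $F^a_{t,s}$. ∎

Say that a test *accepts* $q$ if, for each window $W_i$, the function $\chi_i(g(q(t)))$ is nonzero on a subset of $W_i$ of positive measure. In the coherent state proportional to $e_q$, the counts are independent Poisson variables with means $\int_{W_i}|\chi_i(g(q(t)))|^2dt$. Acceptance is therefore equivalent to $E_\theta e_q\ne0$. By (3), (5) and Lemma 11,
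$$
\operatorname{ran}\Gamma_\theta(\rho)=\operatorname{span}\{R(q)v:\ \theta\text{ accepts }q,\ v\in\operatorname{ran}\rho\}. \tag{8}
$$

### 4.2 Comparison of an arbitrary measurement with a test

All paths in this subsection are on $[0,h]$, with a fixed waveform. The next lemma merges repeated visits to a letter. Its rank argument is modeled on pumping lemmas for weighted automata [19].

**Lemma 12.** *Let $\lambda$ be a linear functional on $M_n$, and let $\lambda(R(q))\ne0$. For every interval $\Delta$ and letter $x$, there is a path $q'$ with $\lambda(R(q'))\ne0$ such that:*

- *$q'=q$ outside $\Delta$, and $q'=x$ wherever $q=x$;*
- *$\{t\in\Delta:q'(t)\ne x\}$ is a union of at most $n^2+1$ intervals.*

**Proof.** Suppose that $\{t\in\Delta:q(t)=x\}$ has more than $n^2$ components. Choose times $s_0<\dots<s_{n^2}$ in different components, each interior to a piece of $q$. Cutting at $s_i$ gives $R(q)=R_i^+R_i^-$, with $R_i^+=R_i^+P_x$ and $R_i^-=P_xR_i^-$. Consider
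$$
N_{ij}=\lambda\big(R_j^+U_x(s_j,0)\cdot U_x(0,s_i)R_i^-\big).
$$
This is a bilinear pairing of an $n\times n$ matrix depending on $j$ with one depending on $i$. Hence $\operatorname{rank}N\le n^2$. All diagonal entries equal $\lambda(R(q))\ne0$, so $N$ cannot be triangular. Thus $N_{ij}\ne0$ for some $i<j$.

This entry is the value of $\lambda\circ R$ on the path that stays at $x$ during $[s_i,s_j]$ and otherwise agrees with $q$. Passing to that path reduces the number of components. Repeat until at most $n^2$ remain. ∎

**Lemma 13.** *For every path $p$ there are tests $\theta_1,\theta_2,\dots$, all accepting $p$, with the following property. If $\varphi\in\mathfrak F([0,h])$ and $\langle\varphi,e_p\rangle\ne0$, then for all large $N$ every path $q$ accepted by $\theta_N$ satisfies*
$$
R(q)\in\mathcal R_\varphi:=\operatorname{span}\{R(q'):\langle\varphi,e_{q'}\rangle\ne0\}.
$$

**Proof.** Divide each piece of $p$ into $N$ equal cells. Consider a cell on which $p=x$. For every nonempty $C\subset\Sigma$ with $g(x)\notin\operatorname{aff}g(C)$, place one window in the cell. Give it an affine function that vanishes on $g(C)$ but not at $g(x)$. This defines $\theta_N$, which accepts $p$. If $\theta_N$ accepts $q$, and $C$ is the set of letters visited by $q$ in the cell, then
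$$
g(x)\in\operatorname{aff}g(C). \tag{9}
$$
Otherwise the window for $C$ would reject $q$.

Suppose that the conclusion fails. The annihilator of $\mathcal R_\varphi$ has a finite basis. Hence there is one functional $\lambda$ vanishing on $\mathcal R_\varphi$ and, for infinitely many $N$, a path $q_N$ accepted by $\theta_N$ with $\lambda(R(q_N))\ne0$. For every path $q$,
$$
\lambda(R(q))\ne0\quad\Longrightarrow\quad\langle\varphi,e_q\rangle=0. \tag{10}
$$
We deduce in three steps that $\langle\varphi,e_p\rangle=0$.

**Step 1: letters visited in the limit.** Pass to a subsequence such that, for each $x$, the closure of $\{q_N=x\}$ either is always empty or converges in Hausdorff distance. Call the limit $D_x$, with $D_x=\emptyset$ in the first case. Choose $\delta_N\to0$ such that every point of $D_x$ is within $\delta_N$ of $\{q_N=x\}$. Put $C(t)=\{x:t\in D_x\}$.

Fix $t$ outside the countable set of cell boundaries. Some set $C$ occurs infinitely often as the set of letters visited by $q_N$ in the cell containing $t$. The cells shrink to $t$, so $C\subset C(t)$. By (9),
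$$
g(p(t))\in\operatorname{aff}g(C(t))\quad\text{for almost every }t. \tag{11}
$$

**Step 2: measurable selections.** Let $y$ be measurable, with $y(t)\in C(t)$ almost everywhere. Given $\epsilon>0$, choose a step function, equal to $y_i$ on disjoint intervals $\Delta_1,\dots,\Delta_l$, that differs from $y$ on a set of measure less than $\epsilon$. Apply Lemma 12 to $q_N$ successively with each pair $(\Delta_i,y_i)$. Call the result $q_N'$.

The part of $\Delta_i$ where $q_N'\ne y_i$ consists of at most $n^2+1$ intervals, none containing a visit of $q_N$ to $y_i$. A point of $D_{y_i}$ in such an interval is within $\delta_N$ of one of its endpoints. Hence $q_N'$ differs from $y$ on a set of measure at most
$$
\epsilon+2l(n^2+1)\delta_N.
$$
By (10), $\langle\varphi,e_{q_N'}\rangle=0$. Letting $N\to\infty$ and then $\epsilon\to0$ gives $\langle\varphi,e(g\circ y)\rangle=0$.

**Step 3: affine combinations.** Up to a null set, partition $[0,h]$ into finitely many measurable sets $B_i$ on which $p$ is constant and $C(t)=C_i$. For weights with $\sum_{x\in C_i}w_{ix}=1$ for each $i$, put
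$$
g_w=\sum_i1_{B_i}\sum_{x\in C_i}w_{ix}g(x).
$$
If the weights are nonnegative, $g_w$ is a weak limit of functions $g\circ y$ with rapidly oscillating selections $y$. Step 2 and weak continuity give $\langle\varphi,e(g_w)\rangle=0$. This expression is entire in the weights, so it vanishes for all complex weights with the prescribed sums. By (11), one such choice has $g_w=g\circ p$. Thus $\langle\varphi,e_p\rangle=0$, a contradiction. ∎

Step 3 is a version of the Parthasarathy–Sunder theorem that exponential vectors of indicator functions are total [20].

### 4.3 The closed loop

**Proof of Theorem 10.** Call a state $\sigma$ on $\mathbb C^n\otimes\mathcal M$ *admissible* if its support is the closed span of countably many product vectors $v_i\otimes\xi_i$, and
$$
S(\varphi):=\operatorname{span}\{v_i:\langle\varphi,\xi_i\rangle\ne0\}\in\mathcal S\qquad\text{for all }\varphi\in\mathcal M.
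$$
The space $S(\varphi)$ is the image of the support under the partial inner product with $\varphi$. It therefore does not depend on the spanning family. If $\sigma$ is admissible and $E\ge0$ is bounded on $\mathcal M$, summing $S(Ef)$ over an orthonormal basis of vectors $f$ gives
$$
\operatorname{span}\{v_i:E\xi_i\ne0\}\in\mathcal S. \tag{12}
$$
For $E=I$, this says that the reduced state of the system has its range in $\mathcal S$.

The initial product state is admissible. We show that both operations of a controller preserve admissibility.

**Step 1: one period of evolution.** By (5) and Lemma 11, the new support is the closed span of the vectors $R(q)v_i\otimes\xi_i\otimes e_q$. By separability, countably many suffice. Fix $\varphi\in\mathcal M\otimes\mathfrak F([0,h])$. The new space $S(\varphi)$ is spanned by the vectors $R(q)v_i$ with $\langle\varphi,\xi_i\otimes e_q\rangle\ne0$.

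Take one such vector $R(p)v_{i_0}$. Admissibility of the old state gives
$$
S_1=\operatorname{span}\{v_i:\langle\varphi,\xi_i\otimes e_p\rangle\ne0\}\in\mathcal S.
$$
Choose finitely many of these $v_i$ that span $S_1$. For each of them, apply Lemma 13 to the functional $f\mapsto\langle\varphi,\xi_i\otimes f\rangle$. For one sufficiently large $N$, we obtain
$$
R(p)v_{i_0}\in S_2:=\operatorname{span}\{R(q)v:\theta_N\text{ accepts }q,\ v\in S_1\}\subset S(\varphi).
$$
By (8) and concatenation of tests, $S_2\in\mathcal S$. Hence $S(\varphi)$ is a sum of members of $\mathcal S$, and the new state is admissible.

**Step 2: an instrument.** Let $\Xi$ be its isometry, and write $\xi_i(\omega)=(\Xi\xi_i)(\omega)$. If $\sigma=\sum_l|w_l\rangle\langle w_l|$, the support of the conditional state is the closed span of the vectors $((I\otimes\Xi)w_l)(\omega)$. Each $w_l$ is a limit of combinations of the $v_i\otimes\xi_i$, and conversely. Convergence in $L^2$ gives almost everywhere convergence along a subsequence. Thus, for almost every $\omega$, the conditional support is the closed span of the $v_i\otimes\xi_i(\omega)$.

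Only countably many subspaces are spanned by subsets of $\{v_i\}$, since each is spanned by a finite subset. For each such subspace $S$, let $Q_S(\omega)$ be the orthogonal projection onto $\{\xi_i(\omega):v_i\notin S\}^\perp$. It is measurable by the Gram–Schmidt procedure. Put
$$
\Omega_S=\big\{\omega:\operatorname{span}\{v_i:Q_S(\omega)\xi_i(\omega)\ne0\}=S\big\}.
$$
If the conditional state at $\omega$ has $S(\varphi)=S$ for some $\varphi$, then $\varphi\in\operatorname{ran}Q_S(\omega)$, and so $\omega\in\Omega_S$.

If $\mu(\Omega_S)>0$, the operator $E=\Xi^\dagger1_{\Omega_S}Q_S\Xi$ satisfies $\operatorname{span}\{v_i:E\xi_i\ne0\}=S$. By (12), $S\in\mathcal S$. Discarding the countably many null sets $\Omega_S$ shows that almost every conditional state is admissible.

Finally, $\mathbb P(\rho_k\in\mathfrak B)$ is an iterated integral over the successive outcomes. Steps 1 and 2 show that it vanishes. ∎

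**Proof of Theorem 5.** Assume (a). Theorem 10 with $\mathfrak B=\{\rho_f\}$ gives $\mathbb C\psi_f\in\mathcal S$. A one-dimensional sum of subspaces equals one of its terms. Also $\operatorname{ran}\Gamma_\theta(\rho_0)=\operatorname{ran}\Gamma_\theta(I)$, since $\rho_0>0$. This proves (b). Theorem 8 gives (b)⇒(c) and the tail bound, and (c)⇒(a) is immediate. ∎

**Remark 14.** No controller has a bounded settling time. Let $\rho_0>0$, and choose $x$ with $\operatorname{ran}P_x\not\subset\mathbb C\psi_f$. The initial joint support contains $\operatorname{ran}P_x\otimes\xi$ for some $\xi\ne0$. Evolution preserves this property, by Lemma 11 for the constant path $x$. An instrument preserves it with positive probability, because $\Xi\xi\ne0$. Hence $\mathbb P(\rho_k\ne\rho_f)>0$ for every $k$.

### 4.4 Algebraic forms of the criterion

**Proof of Theorem 6.** Evaluating the symbols in Lemma 11 at zero gives
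$$
\mathcal B_{t,s}:=\operatorname{span}_aY_{t,s}(a)=\operatorname{span}_qR(q).
$$
This space contains an invertible matrix. It satisfies $\mathcal B_{t,r}=\mathcal B_{t,s}\mathcal B_{s,r}$ and $\mathcal Z(t)\mathcal B_{t,s}\mathcal Z(s)=\mathcal B_{t,s}$. By (8) with no windows, $\operatorname{ran}\Phi_{t,s}(\rho)=\mathcal B_{t,s}\operatorname{ran}\rho$. Therefore $\operatorname{ran}\Gamma_\theta(I)$ is the sum of the spaces
$$
\mathcal B_{T,t_k}X_k\mathcal B_{t_k,t_{k-1}}\cdots X_1\mathcal B_{t_1,0}\mathbb C^n,\qquad t_i\in W_i. \tag{13}
$$
The integrand in (2) is continuous and positive, so any dense set of click times gives the same sum.

(i) Here $\mathcal A$ contains all block-diagonal matrices. Thus $\mathcal A_u^\times=\mathcal A_u$, and $U_x(t,s)$ is a nonzero multiple of $P_x$. The $P_x$ span $\mathcal A$. It follows that $\mathcal B_{t,s}$ is the sum of the products $\mathcal Z(r_l)\cdots\mathcal Z(r_0)$ over all partitions $s=r_0<\dots<r_l=t$.

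For regular click times, (13) is therefore a sum of subspaces obtained from $\mathbb C^n$ by moves, with $X=I$ between clicks. If (b) holds, one of these subspaces is $\mathbb C\psi_f$. Conversely, a constant control has $\mathcal B_{t,s}=\mathcal A_u$, so a test with one window realizes any move. All subspaces that occur are sums of blocks. There are at most $2^n$ of them, which bounds the length of a shortest sequence of moves.

(ii) Assume (b). Let $s$ be the essential supremum of $\{t:u(t)\ne0\}$, with $s=0$ if this set is null. Choose click times different from $s$ for which (13) is nonzero.

If $s>0$, there is a regular $r<s$ with $u(r)\ne0$ and no click in $[r,s]$. Mixing gives $\mathcal B_{s,r}=\mathcal B_{s,r}M_n=M_n$. In either case, the part of (13) up to time $s$ equals $\mathbb C^n$. Since $n\ge2$, there is a click after $s$. Relabel these later clicks as $1,\dots,k$.

The matrix $e^{(T-t_k)K(0)}\in\mathcal B_{T,t_k}$ is invertible and preserves $\mathbb C\psi_f$. Hence
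$$
X_k\mathcal B_{t_k,t_{k-1}}\cdots\mathcal B_{t_2,t_1}X_1\mathbb C^n\subset\mathbb C\psi_f \tag{14}
$$
for all nearby click times, with equality at the chosen ones.

For $u=0$, the space $\mathcal B_{t',t}$ lies in $\mathcal A_0$. It contains all products of matrices $e^{\delta_i(K(0)+a_i\cdot L)}$ with $\delta_i>0$ and $\sum_i\delta_i=t'-t$. Insert such products into (14). The inclusion holds on an open set of durations $\delta_i$, and hence for all durations by analyticity. The unrestricted products span $\mathcal A_0$, which proves (4).

Conversely, assume (4). A test with $u=0$ and windows $X_1,\dots,X_k$ has its range in $\mathbb C\psi_f$. If this range were zero, the same analyticity argument would make the left side of (4) zero. Thus (b) holds. ∎

**Proof of Corollary 7.** (i) The adjoint of a normal matrix is a polynomial in that matrix. Hence $\mathcal A_0$ is closed under adjoints, and $\mathbb C^n=\mathbb C\psi_f\oplus\bigoplus_iV_i$. Every nonzero vector of a summand generates that summand under $\mathcal A_0$. The product in (4) thus vanishes on a summand exactly when one of $X_1,\dots,X_k$ does. This gives the stated condition.

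(ii) The condition in (i) now says that $L$ is scalar on each $V_i$, with a value different from its eigenvalue on $\psi_f$. Since the summands reduce $H_0$, this implies commutation and nondegeneracy. Conversely, if $[H_0,L]=0$, then $\mathcal A_0$ is commutative and each $V_i$ is one-dimensional. Nondegeneracy then gives the condition in (i).

(iii) In the eigenbasis of $L$, draw an edge $x\to y$ for each nonzero off-diagonal entry $K(0)_{yx}$. By (A1), the target has no outgoing edge. Suppose that there is a directed cycle. A nonzero $X\in\mathcal X$ annihilates at most one eigenvector, and $\mathcal A_0$ restores the whole cycle from any of its vertices. Hence (4) fails.

If there is no cycle, order the eigenvectors so that $K(0)$ is upper triangular and $\psi_f$ comes first. Let $\ell_1,\dots,\ell_n$ be the eigenvalues of $L$ in this order. The operators $L-\ell_nI,\dots,L-\ell_2I$, applied in turn, give (4).

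Finally, invariant subspaces of $L$ are spanned by its eigenvectors. The absence of cycles is therefore equivalent to simultaneous triangularizability of $K(0)$ and $L$. By Lie's theorem, this is equivalent to solvability. ∎

## 5 Examples

In the first three examples, each control ranges over $[-\bar u,\bar u]$ with arbitrary $\bar u>0$. Efficiencies lie in $(0,1)$ unless stated otherwise.

**A monitored spin.** Consider the spin-$J$ model of [5,6], with Hamiltonian $\omega J_z+uJ_y$ and $L=\sqrt\gamma J_z$. The controls are mixing, so Corollary 7(ii) shows that every eigenstate $|j\rangle$ of $J_z$ is finite-time stabilizable.

A round can consist of any fixed nonzero constant pulse, followed by $2J$ windows of length $\delta$ with $u=0$. Each window cancels the signal of one level $j'\ne j$. Theorem 8 then holds with
$$
\beta=\beta_0\prod_{j'\ne j}\Big(1-e^{-\eta\gamma(j-j')^2\delta}\Big),
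$$
where $\beta_0$ is the smallest possible population of $|j\rangle$ after the pulse. It is positive because $\mathcal B_{t,s}=M_n$ during the pulse. The final state is exact for every detuning $\omega$ and every nonzero pulse area.

**A Bell state.** Consider two qubits with Hamiltonian $u_1\sigma_y\otimes I+u_2I\otimes\sigma_y$ and $L=\sigma_z\otimes I+I\otimes\sigma_z$, as in [5]. These operators generate $M_4$, so (A2) holds. The target $\Psi=(|01\rangle+|10\rangle)/\sqrt2$ is a degenerate eigenvector of $L$, and no test with $u=0$ isolates it. A test that uses the controls does:

1. With $u=0$, windows carrying $L$ and $L+2I$ reduce the range to $\mathbb C|00\rangle$.
2. A pulse with $u_1=u_2\ne0$ enlarges it to $\operatorname{span}\{|00\rangle,\Psi,|11\rangle\}$. This space is invariant, and $\mathcal A_u^\times$ acts irreducibly on it.
3. With $u=0$, windows carrying $L-2I$ and $L+2I$ leave $\mathbb C\Psi$.

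By Theorem 5, $\Psi$ is finite-time stabilizable.

**An obstruction caused by loss.** Let $L=\operatorname{diag}(0,1,2)$, $\psi_f=|0\rangle$, and
$$
H_0=\epsilon\big(|1\rangle\langle2|+|2\rangle\langle1|\big),\qquad H_1=\sum_{j=1}^2\big(|0\rangle\langle j|+|j\rangle\langle0|\big).
$$
The controls are mixing. By Corollary 7(ii), the target is finite-time stabilizable exactly when $\epsilon=0$, although $H_0$ does not couple it to any other level. Monitoring $L^2$ in a second channel restores stabilizability for every $\epsilon$: take $X=(L-I)(L-2I)$ in Corollary 7(i).

For one channel with $\eta=1$, the obstruction disappears. Projecting the whole output onto a finite combination of exponential vectors realizes, up to a factor, any element of $\mathcal B_{h,0}$ as a Kraus operator. One such element is $|0\rangle\langle0|Y_{h,0}(0)$, which certifies the target. Thus Theorem 5 fails without (A4).

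**The role of semisimplicity.** Let $L=|g_1\rangle\langle e_1|+|g_2\rangle\langle e_2|$ on $\mathbb C^4$, with $H_0=|e_2\rangle\langle e_2|$ and $\mathcal U=\{0\}$. Every $X\in\mathcal X$ is invertible or a multiple of $L$. Tests therefore give only the ranges $\mathbb C^4$, $\operatorname{span}\{g_1,g_2\}$ and $\{0\}$. The two transitions emit the wave packets $e^{-t/2}$ and $e^{-(1/2+i)t}$ on $[0,h]$. Detecting a photon in a mode orthogonal to the second packet, but not to the first, certifies $g_1$. Thus Theorem 10 fails without (A3).

## 6 Conclusion

Under (A1)–(A4), a pure state can be stabilized exactly by delayed measurement feedback if and only if a photon counting test certifies it. Quantum memories and collective measurements do not change which targets are attainable. When a test exists, repeating it gives a settling time with an exponential tail, uniformly over initial states. For one observable and mixing controls, the condition is that the measurement is nondemolition and the target is nondegenerate.

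The necessity proof does not cover instantaneous feedback, coherent feedback into the system, lossless channels, or non-semisimple couplings. The examples show that the last two cases need a different criterion. The smallest mean settling time and the best accuracy in the presence of dark counts also remain to be determined.

## Appendix: Fock space and a product formula

The following facts are standard [16]. Exponential vectors satisfy $\langle e(f),e(g)\rangle=e^{\langle f,g\rangle}$, and those with bounded arguments are total. Consequently, $g\mapsto\langle\varphi,e(g)\rangle$ is entire and is weakly continuous on bounded sets.

For adjacent intervals, $\mathfrak F(\Delta\cup\Delta')=\mathfrak F(\Delta)\otimes\mathfrak F(\Delta')$. Elements defined on smaller intervals, and matrices, are extended by the vacuum. If $\Delta'$ follows $\Delta$, the composition $G'G$ has symbol $G'(b)G(b)$ and norm at most $\|G'\|\|G\|$.

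The next lemma is a Trotter-type formula. Related constructions for product systems appear in [21]. Let $1_\Delta^{(j)}$ be the one-photon vector with wave function $1_\Delta$ in channel $j$.

**Lemma 15.** *Let $P\in M_n$ be idempotent, and let $B:[s,t]\to M_n$ be bounded and measurable. Suppose that, for every subinterval $\Delta$, the element $G_\Delta\in M_n\otimes\mathfrak F(\Delta)$ satisfies $G_\Delta=PG_\Delta P$ and*
$$
G_\Delta=P+\int_\Delta PBP+\sum_j\sqrt{\eta_j}\,PL_jP\otimes1^{(j)}_\Delta+r_\Delta,
$$
*where $\|r_\Delta\|\le C|\Delta|$ and $\|r_\Delta(0)\|\le C|\Delta|^{3/2}$. Then the ordered products of the $G_\Delta$, over partitions of $[s,t]$ into $N$ equal intervals, converge weakly as $N\to\infty$. The symbol of the limit is $Y(t)$, where*
$$
\dot Y=P\big(B+(\sqrt\eta\,b)\cdot L\big)PY,\qquad Y(s)=P. \tag{15}
$$

**Proof.** Let $v\in\operatorname{ran}P$. The vacuum part of $G_\Delta v$ has norm at most $(1+O(|\Delta|))\|v\|$. The rest is orthogonal to it and has norm $O(|\Delta|^{1/2})\|v\|$. Thus $G_\Delta$ maps $\operatorname{ran}P$ into $\operatorname{ran}P\otimes\mathfrak F(\Delta)$ with norm at most $1+O(|\Delta|)$. The products are therefore uniformly bounded.

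For bounded $b$, we have $\|e(\bar b1_\Delta)-e(0)\|=O(|\Delta|^{1/2})$, so $r_\Delta(b)=O(|\Delta|^{3/2})$. Hence $G_\Delta(b)$ differs by $O(|\Delta|^{3/2})$ from the propagator of (15) over $\Delta$. The symbols of the products converge to $Y(t)$ with error $O(N^{-1/2})$. Uniform boundedness and totality of the exponential vectors give weak convergence. ∎
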